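# A (3/4 − ε)-approximation algorithm for Max-k-Cut with given part sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\varepsilon>0$, we give a randomized polynomial-time $(3/4-\varepsilon)$-approximation algorithm for the following problem: split the nodes of a graph with non-negative edge weights into blocks of prescribed cardinalities so that the weight between blocks is largest. The number of blocks and their cardinalities are arbitrary and belong to the input. The best earlier ratio known to us in this generality is the $1/2$ of Ageev and Sviridenko.

**Key words.** graph partition – cardinality constraints – approximation algorithm – semidefinite programming

## 1. Introduction

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$ with weights $w_{ij}\ge0$, and let $n_1\ge\dots\ge n_k\ge1$ be integers with sum $n$. Giving each node a label $x_i\in[k]=\{1,\dots,k\}$, we can write Max-$k$-Cut with given part sizes as

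$$
\text{(MC)}\qquad
\begin{aligned}
w^*:=\text{Maximize }\ & w(x):=\sum_{i<j}w_{ij}\,\mathbf 1[x_i\ne x_j]\\
\text{subject to }\ & |\{i:x_i=a\}|=n_a,\quad a\in[k].
\end{aligned}
$$

The case of two equal blocks is Max-Bisection. Frieze and Jerrum [7] obtained the ratio .651 for it, and Ye [14] obtained .699. Stronger relaxations later gave .85 (Raghavendra and Tan [13]) and .8776 (Austrin, Benabbas and Georgiou [4]). For two blocks of arbitrary sizes, Feige and Langberg [6] exceeded $1/2$, and the ratio of [13] is now available as well [10].

With more blocks, semidefinite programming has been applied mainly to equal sizes. Andersson [3] improved on a random partition by $\Omega(k^{-3})$. Katzelnick, Pillai, Schwartz and Singh [9] reached .795 for three equal blocks by a computer-assisted analysis. For (MC) itself, the best guarantee we know of is still the ratio $1/2$ that Ageev and Sviridenko [1, 2] derived from a linear program. A random partition does not help here, because one block may contain most of the nodes however large $k$ is.

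We prove that (MC) can be approximated within $3/4-\varepsilon$, in expectation, in time polynomial in the input size for each fixed $\varepsilon$ (Theorem 1). The analysis uses no computer search. It does not improve the ratios above for two blocks or for three equal blocks.

We use a relaxation of Lasserre type, with a constant depth $t$ and a set $H\subseteq V$ to be chosen in Sect. 5. Its unknowns are probability distributions on the labelings of all sets of at most $t+2$ nodes. They must agree on intersections, and we denote all of them by $\widetilde{\Pr}$.

$$
\text{(SDP)}\qquad
\begin{aligned}
w^{SD}:=\text{Maximize }\ & \sum_{i<j}w_{ij}\,\widetilde{\Pr}[x_i\ne x_j]\\
\text{subject to }\ & \sum_{i}\widetilde{\Pr}[\mathcal E,\,x_i=a]=n_a\widetilde{\Pr}[\mathcal E],\qquad Y^{\mathcal E,a}\succeq0,\\
&\widetilde{\Pr}[x_i=1]=1,\quad i\notin H .
\end{aligned}
$$

Here $a$ ranges over $[k]$, and $\mathcal E$ ranges over the events that fix the labels of at most $t$ nodes. The matrix $Y^{\mathcal E,a}$ is indexed by $\{0\}\cup V$, and its $(i,j)$ entry is $\widetilde{\Pr}[\mathcal E,\,x_i=a,\,x_j=a]$, where the condition "$x_0=a$" is read as true. As is customary, we ignore the arbitrarily small errors of solving (SDP) and of sampling normal variables.

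The difficulty is that the sizes ask us to preserve the marginal distribution of every label, while the objective asks us to preserve correlations. Threshold rounding [13] does both for a single label. When it is applied to all labels, however, a node may be claimed by several of them or by none. We settle these conflicts by a random order of the labels, as in [9], together with private coins. The coins produce an exact product formula for the probability that an edge is cut, and this formula can be estimated one label at a time, whatever the value of $k$. Ye's convex combination $\theta X+(1-\theta)I$ [14], also used by Zwick [15], controls the positively correlated labels.

## 2. The .5-method of Ageev and Sviridenko

We begin with the source of the ratio $1/2$, which also introduces our notation.

A *local solution* consists of a distribution $p_i$ on $[k]$ for each node and a joint distribution, with these marginals, for each pair of nodes. We require that for each label $a$ the covariance matrix

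$$
\Sigma^a_{ij}=\widetilde{\Pr}[x_i=x_j=a]-p_i(a)p_j(a)
$$

be positive semidefinite. By Schur complements, a feasible point of (SDP), conditioned on any event $\mathcal E$ of positive probability, gives a local solution.

Fix two nodes $i\ne j$ for the rest of Sects. 2–4. Put $p_a=p_i(a)$, $q_a=p_j(a)$, and

$$
P_a=\sqrt{p_aq_a},\qquad M_a=\sqrt{(1-p_a)(1-q_a)},\qquad J_a=\frac{p_a+q_a}{2}-P_a^2,
$$

$$
C_a=-\Sigma^a_{ij},\qquad Q=\sum_aP_a^2 .
$$

The Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$
M_a\le1-P_a,\qquad |C_a|\le P_aM_a\le P_a(1-P_a)\le J_a. \tag{1}
$$

The probabilities that both nodes have label $a$, and that neither has, are $P_a^2-C_a$ and $M_a^2-C_a$. Hence

$$
C_a\le\min\{P_a,M_a\}^2. \tag{2}
$$

Finally,

$$
\sum_aJ_a=1-Q,\qquad \lambda:=\widetilde{\Pr}[x_i\ne x_j]=\sum_a(J_a+C_a). \tag{3}
$$

If the labels are drawn independently from the marginals, the two nodes are separated with probability $1-Q$. By (1) and (3), this is at least $\lambda/2$. Ageev and Sviridenko obtain marginals from a linear program, for which the same factor holds. Their pipage rounding then meets the sizes exactly without losing weight.

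The factor is attained when $p=q=(1/2,1/2)$ and $\lambda=1$. To do better, a rounding must recover part of the terms $C_a$ in (3).

## 3. A sequential rounding and its analysis

Let a local solution be given, and let $X^a$ be the correlation matrix of $\Sigma^a$. A node with $p_i(a)\in\{0,1\}$ gets diagonal entry 1 and off-diagonal entries 0. Let $\Phi$ be the standard normal distribution function, and set $\theta=.98$.

1. Independently for each label $a$, generate
$$z^a\in N\big(0,\ \theta X^a+(1-\theta)I\big).$$
Say that $a$ *accepts* node $i$ if $z^a_i\le\Phi^{-1}(p_i(a))$.

2. Scan the labels in a uniformly random order, common to all nodes. Suppose node $i$ is unlabeled when $a$ is reached, and let $A$ be the total $p_i$-mass of the labels after $a$. If $a$ accepts $i$, set $\hat x_i=a$. Otherwise toss a private coin: leave $i$ unlabeled with probability
$$\frac{A}{(A+p_i(a))(1-p_i(a))}\qquad(\text{read as }0\text{ if }A=0),$$
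and set $\hat x_i=a$ with the remaining probability.

The fraction is at most 1 because $A\le1-p_i(a)$. An unlabeled node passes label $a$ with overall probability $A/(A+p_i(a))$. These factors telescope, so for every order

$$
\Pr[\hat x_i=a]=p_i(a). \tag{4}
$$

For our fixed pair of nodes, define

$$
c_a=P_a^2-\Pr[a\text{ accepts both }i\text{ and }j],\qquad
g(x)=\frac{16}{\pi}\arcsin(\theta x)-\theta(1-x).
$$

The first lemma concerns a single label, whose subscript we omit.

**Lemma 1.** *The numbers $c$ and $C$ have the same sign, and $|c|\le\frac78|C|$. If $C>0$, then, with $J_0=P(1-P)$ and $\xi=C/J_0$,*

$$
8c\ \ge\ J_0\,g(\xi)-(J-J_0).
$$

*Proof.* If $PM=0$, then $c=C=0$. Otherwise let $u=\Phi^{-1}(p)$, $v=\Phi^{-1}(q)$, $m_\pm=(u\pm v)/2$ and $x=C/(PM)$.

For standard normal variables $z,z'$ of correlation $r$, let $K_r(u,v)$ be the covariance of $\mathbf 1[z\le u]$ and $\mathbf 1[z'\le v]$. Then $c=-K_{-\theta x}(u,v)$. Plackett's identity [12] states that

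$$
K_r(u,v)=\frac1{2\pi}\int_0^{\arcsin r}\exp\Big(-\frac{m_+^2}{1+\sin\varphi}-\frac{m_-^2}{1-\sin\varphi}\Big)\,d\varphi. \tag{5}
$$

This proves the claim about signs.

When $u=v$, the integrand increases with $\varphi$. Therefore, for $r\ge0$,

$$
K_r(u,u)\le\tfrac2\pi\arcsin(r)\,K_1(u,u)=\tfrac2\pi\arcsin(r)\,p(1-p).
$$

The Hermite expansion and Cauchy–Schwarz give $K_r(u,v)^2\le K_{|r|}(u,u)K_{|r|}(v,v)$. Using the convexity of $\arcsin$ on $[0,1]$, we obtain

$$
|c|\le\tfrac2\pi\arcsin(\theta|x|)\,PM\le\tfrac2\pi\arcsin(\theta)\,|C|\le\tfrac78|C| .
$$

Now let $C>0$. Comparing the Gaussian measure of the square $[-|u|,|u|]^2$ with that of its inscribed disc shows that $4\Phi(u)\Phi(-u)\le e^{-u^2/2}$. This has two consequences. First,

$$
PM\le\tfrac14e^{-(m_+^2+m_-^2)/2}. \tag{6}
$$

Second, the odd function $\ell(u)=\ln(\Phi(u)/\Phi(-u))$ has derivative at least $\sqrt{8/\pi}$ everywhere.

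By (2), $|\ell(u)+\ell(v)|=2|\ln(P/M)|\le2\ln(1/x)$. Also $J/(PM)=\cosh\eta\ge1+\eta^2/2$, where $\eta=(\ell(u)-\ell(v))/2$. Hence

$$
m_+^2\le\frac\pi8\ln^2x\le\frac\pi8\cdot\frac{(1-x)^2}{x},\qquad
m_-^2\le\frac\pi8\eta^2\le\frac\pi4\Big(\frac{J}{PM}-1\Big). \tag{7}
$$

Put $y=\theta x$ and $\varphi_0=\arcsin y$. From (5), (6) and $e^{-s}\ge1-s$, we get

$$
\frac{c}{PM}\ge\frac2\pi\big(\varphi_0-m_+^2I_+-m_-^2I_-\big),\qquad
I_\pm=\int_0^{\varphi_0}\Big(\frac1{1\mp\sin\varphi}-\frac12\Big)d\varphi .
$$

Extending the integral to $\pi/2$ gives $I_-\le1-\pi/4$. Moreover,

$$
I_+=\frac{\sqrt{1-y^2}}{1-y}-1-\frac{\varphi_0}2\le\frac{1-y^2/2}{1-y}-1-\frac y2=\frac{y}{2(1-y)} .
$$

Substituting (7), and using $1-x\le1-y$, we arrive at

$$
8c\ge PM\big(g(x)+\delta\big)-\delta J,\qquad \delta=4-\pi<1 .
$$

The function $g+\delta$ is convex and is negative at 0, so $(g(x)+\delta)/x$ is increasing. Since $x\ge\xi$ by (1), it follows that $PM(g(x)+\delta)\ge J_0(g(\xi)+\delta)$. Together with $J\ge J_0$, this proves the lemma. □

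Next we combine the labels. When $M_a>0$, define

$$
\omega_a=\frac{Q-P_a^2}{M_a^2}=\sum_{b\ne a}\frac{p_b}{1-p_a}\cdot\frac{q_b}{1-q_a}\in[0,1].
$$

**Lemma 2.** *We have $\Pr[\hat x_i\ne\hat x_j]\ge\sum_a(J_a+\beta_ac_a)$, where $\beta_a=1$ if $C_a\le0$, and*

$$
\beta_a=\max\Big\{\omega_a,\ \frac{1+2\omega_a-(Q-P_a^2)}{3}\Big\}\qquad\text{if }C_a>0 .
$$

*Proof.* Let $\kappa_a=c_a/M_a^2$, with $\kappa_a=0$ if $M_a=0$. Label $a$ accepts neither node with probability $M_a^2(1-\kappa_a)$; in particular, $\kappa_a\le1$.

Fix the order $\prec$, and let $A_a$ and $B_a$ be the $p$-mass and the $q$-mass of the labels after $a$. If both nodes reach $a$ unlabeled, the probability that both pass it is $1-\kappa_a$ times the product of their individual passing probabilities. Thus both reach $a$ unlabeled with probability

$$
(A_a+p_a)(B_a+q_a)\prod_{b\prec a}(1-\kappa_b).
$$

The nodes are separated exactly when, at some label, both are unlabeled and just one takes it. By inclusion–exclusion,

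$$
\Pr[\hat x_i\ne\hat x_j]=\mathrm{Ex}\sum_a T_a\prod_{b\prec a}(1-\kappa_b),\qquad
T_a=q_aA_a+p_aB_a+2\kappa_aA_aB_a\ge0, \tag{8}
$$

where the expectation is over the order. Write $s^+=\max\{s,0\}$. The product is at least $1-\sum_{b\prec a}\kappa_b^+$, so

$$
\Pr[\hat x_i\ne\hat x_j]\ge\mathrm{Ex}\sum_aT_a-\sum_b\kappa_b^+\,\mathrm{Ex}\sum_{a\succ b}\big(q_aA_a+p_aB_a+2\kappa_a^+A_aB_a\big). \tag{9}
$$

One given label follows $a$ with probability $1/2$, and two given labels both follow it with probability $1/3$. This yields

$$
\sum_a(q_aA_a+p_aB_a)=1-Q,\qquad
\mathrm{Ex}[2\kappa_aA_aB_a]=c_a\,\frac{2+\omega_a}{3},
$$

$$
\kappa_b^+\,\mathrm{Ex}\sum_{a\succ b}(q_aA_a+p_aB_a)=c_b^+\,\frac{1-\omega_b}{3}.
$$

Terms with $c_a=0$ or $c_b=0$ are read as zero.

It remains to bound the products $\kappa_a^+\kappa_b^+$ in (9). Three given labels occur in a prescribed order with probability $1/6$. Hence, for $b\ne a$,

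$$
\mathrm{Ex}\big[\mathbf 1[b\prec a]A_aB_a\big]\le\tfrac16(1-p_a-p_b)(1-q_a-q_b).
$$

Fix $a$ with $c_a>0$, and put $\bar p_b=p_b/(1-p_a)$ and $\bar q_b=q_b/(1-q_a)$. The terms of (9) containing $\kappa_a^+A_aB_a$ then cost at most

$$
\frac{c_a}{3}\sum_{b\ne a}e_b,\qquad e_b=\kappa_b^+(1-\bar p_b)(1-\bar q_b).
$$

We estimate $e_b$ in two ways. Since $\bar p_b\ge p_b$ and $\bar q_b\ge q_b$, we have $e_b\le c_b^+\le P_b^2$, so $\sum_{b\ne a} e_b\le Q-P_a^2$. Also, $e_b$ is at most each of $\bar p_b\bar q_b$ and $(1-\bar p_b)(1-\bar q_b)$, and hence at most their geometric mean. Therefore

$$
\sum_{b\ne a}e_b\le\frac12\sum_{b\ne a}\big(\bar p_b(1-\bar q_b)+\bar q_b(1-\bar p_b)\big)=1-\omega_a .
$$

Collecting terms, a positive $c_a$ has coefficient at least

$$
\frac{1+2\omega_a}{3}-\frac13\min\{Q-P_a^2,\ 1-\omega_a\}=\beta_a .
$$

A negative $c_a$ has coefficient $(2+\omega_a)/3\le1$. The lemma now follows from (3). □

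## 4. A 3/4 bound for every edge

The bound of Lemma 2 will be compared with $\frac34\lambda$ one label at a time. We first prove the elementary inequality to which this comparison reduces. Define

$$
F(\zeta,\omega)=\frac{\zeta(1+\zeta)^2}{\zeta^2+\omega}-\zeta,\qquad
\gamma=\begin{cases}0&\text{if }\xi\le1/6,\\ \omega&\text{if }1/6<\xi\le1/2,\\ 1/3+\omega/2&\text{if }\xi>1/2.\end{cases}
$$

**Lemma 3.** *If $0<\xi\le1$, $\ \xi\le\zeta\le1/\xi$ and $0\le\omega\le1$, then*

$$
F(\zeta,\omega)\ \ge\ N:=6\xi-1-\gamma\,g(\xi).
$$

*Proof.* With $z=1/\zeta$, we have

$$
F=\frac{2+(1-\omega)z}{1+\omega z^2}>0 .
$$

This settles the case $\xi\le1/6$. For $f\ge0$, the condition $F\ge f$ is a concave quadratic inequality in $z$, so it defines an interval. It therefore suffices to treat $\zeta=1/\xi$ and $\zeta=\xi$. At these two points,

$$
F(1/\xi,\omega)\ge\frac{2+\xi(1-\omega)}{1+\omega}, \tag{10}
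$$

$$
F(\xi,\omega)\ge\xi\big(2\tau(1+\xi)-1-\tau^2(\xi^2+\omega)\big)\quad\text{for every real }\tau. \tag{11}
$$

Inequality (11) is an instance of $s^2/y\ge2\tau s-\tau^2y$.

The tangents of $\arcsin$ at $0$, $.5$ and $.85$ give, on $[0,1]$,

$$
g(\xi)\ge\max\{5.97\xi-.98,\ \ 6.743\xi-1.254,\ \ 10.454\xi-4.024\}. \tag{12}
$$

*Case $1/6<\xi\le1/2$.* By (12), $g(\xi)\ge6\xi-1$, so $N\le(6\xi-1)(1-\omega)$. The right side of (10) is at least $2/(1+\omega)\ge2(1-\omega)\ge N$.

In (11) take $\tau=3/2+\xi$. Its right side becomes

$$
\xi\big(-\tfrac14+2\xi-\tfrac54\xi^2-3\xi^3-\xi^4\big)+\xi\tau^2(1-\omega).
$$

The polynomial in the first bracket is concave, positive at $1/6$ and zero at $1/2$, so it is non-negative here. Moreover,

$$
\xi\tau^2-(6\xi-1)=(\xi-\tfrac12)^2(\xi+4)\ge0 .
$$

This finishes the case.

*Case $\xi>1/2$.* By (12), $g$ lies above the piecewise linear function with values $2.1,\ 3.8,\ 6.4$ at $\xi=\frac12,\frac34,1$. So $N$ is at most the piecewise linear function $\bar N$ of $\xi$ given in the table.

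The right side of (10) is linear in $\xi$. With $\tau=5/3$, the right side of (11) is concave in $\xi$ on $[1/2,1]$. Hence it is enough to compare each of them with $\bar N$ at the three nodes.

| $\xi$ | $\bar N$ | $2+\xi(1-\omega)-(1+\omega)\bar N$ | right side of (11) |
|---|---|---|---|
| $1/2$ | $1.3-1.05\omega$ | $1.2-.75\omega+1.05\omega^2$ | $\frac{119}{72}-\frac{25}{18}\omega$ |
| $3/4$ | $2.24-1.9\omega$ | $.51-1.09\omega+1.9\omega^2$ | $\frac{157}{64}-\frac{25}{12}\omega$ |
| $1$ | $2.87-3.2\omega$ | $.13-.67\omega+3.2\omega^2$ | $\frac{26}{9}-\frac{25}{9}\omega$ |

The three quadratics have negative discriminants and are therefore positive. Each entry in the last column exceeds $\bar N$ at both $\omega=0$ and $\omega=1$. □

**Lemma 4.** *For every $k$, every local solution and every pair $i\ne j$, the rounding of Sect. 3 satisfies*

$$
\Pr[\hat x_i\ne\hat x_j]\ge\tfrac34\,\widetilde{\Pr}[x_i\ne x_j].
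$$

*Proof.* If $Q=0$, the two marginals have disjoint supports and the nodes are always separated. Let $Q>0$. We claim that for every label,

$$
J_a+8\beta_ac_a-6C_a+\frac{1-Q}{Q}\,P_a^2\ \ge\ 0. \tag{13}
$$

The last terms of (13) sum to $1-Q=\sum_aJ_a$. Summing (13) therefore gives $\sum_a(2J_a+8\beta_ac_a-6C_a)\ge0$, that is,

$$
\sum_a(J_a+\beta_ac_a)\ge\frac34\sum_a(J_a+C_a).
$$

By Lemma 2 and (3), this is the desired result.

To prove (13), drop the subscript from $J,C,c,P,M,\beta$. If $C\le0$, then Lemma 1 and (1) give $8c-6C\ge C\ge-J$, and (13) holds.

Let $C>0$, and put

$$
J_0=P(1-P),\qquad\xi=\frac C{J_0},\qquad\zeta=\frac P{1-P},\qquad\omega=\frac{Q-P^2}{(1-P)^2}.
$$

By (1) and (2), we have $\xi\le\zeta\le1/\xi$ and $0\le\omega\le\omega_a\le1$. Since $Q=(\zeta^2+\omega)/(1+\zeta)^2$,

$$
\frac{1-Q}{Q}\,P^2=J_0\,F(\zeta,\omega).
$$

We check that $\beta\ge\gamma$. Always $\beta\ge\omega_a\ge\omega$. If $\xi>1/2$, then $P>1/3$, and so

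$$
\beta\ge\frac{1+2\omega-\omega(1-P)^2}{3}\ge\frac13+\frac{14}{27}\,\omega\ge\gamma .
$$

Because $c\ge0$, we may replace $\beta$ by $\gamma$ in (13). By Lemma 1, and since $\gamma\le1$ and $J\ge J_0$, the left side of (13) is at least

$$
J+\gamma\big(J_0g(\xi)-(J-J_0)\big)-6\xi J_0+J_0F
\ \ge\ J_0\big(1+\gamma g(\xi)-6\xi+F\big).
$$

This is non-negative by Lemma 3. □

## 5. A (3/4 − ε)-approximation

By (4), the rounding meets the prescribed sizes in expectation. We must now meet them exactly, although $k$ may grow with $n$ and the sizes may be of very different orders. Fix $0<\varepsilon<3/4$, and let

$$
L=\lceil23/\varepsilon\rceil,\qquad t=L^{27}.
$$

We first reduce the number of blocks. If $k>L$, place the labels independently and uniformly into $L$ bundles. Form the instance whose blocks are the non-empty bundles, with sizes added up.

Merging the blocks of an optimal partition keeps each crossing edge with probability $1-1/L$. So the new optimum is at least $(1-1/L)w^*$ in expectation. Conversely, any solution of the new instance can be refined into a solution of the old one without losing weight.

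Until the final theorem, we may thus assume $2\le k\le L$; the case of one block is trivial.

Number the nodes so that their weighted degrees satisfy $d_1\ge\dots\ge d_n$, and let $D_m=d_1+\dots+d_m$. Put

$$
r=n-n_1,\qquad h=\min\{n,(L+1)r\},\qquad H=\{1,\dots,h\}.
$$

This is the set $H$ used in (SDP). Restricting attention to nodes of high degree follows the kernel of [10] for two blocks.

**Lemma 5.** *We have $D_h\le4(L+1)w^*$ and $w^{SD}\ge(1-8/L)w^*$.*

*Proof.* We first show that $D_r\le4w^*$.

If $n_1\ge n/2$, take the complement of block 1 to be a random $r$-subset of $\{1,\dots,2r\}$. Every edge meeting $\{1,\dots,2r\}$ is then cut with probability at least $1/2$, and these edges weigh at least $D_r/2$.

If $n_1<n/2$, a uniformly random feasible partition cuts every edge with probability at least $1/2$.

In both cases $D_r\le4w^*$. Since the degrees are sorted, $D_h\le(h/r)D_r$, which gives the first claim.

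The second claim is clear when $h=n$. Otherwise, take an optimal partition, and let $U$ be the set of its $r$ nodes outside block 1. Choose a uniformly random subset $R\subseteq H\setminus U$ of size $|U\setminus H|$, and exchange the labels of $R$ and $U\setminus H$. The nodes outside block 1 now form the set $U'=(U\cap H)\cup R\subseteq H$, so the new partition is feasible for (SDP).

The weight of a partition equals the degree sum of the nodes outside block 1, minus a correction for the edges among those nodes. Such an edge is subtracted once if it is cut and twice if it is not. The exchange does not decrease the degree sum, and it does not change the correction inside $U\cap H$. Hence the loss is at most twice the weight of the edges inside $U'$ that meet $R$.

Since $|H\setminus U|\ge Lr$, we have $\Pr[j\in R\mid i\in U']\le1/L$ for $i\ne j$. The expected loss is therefore at most

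$$
\frac2L\,\mathrm{Ex}\sum_{i\in U'}d_i\le\frac{2D_r}{L}\le\frac{8w^*}{L}.\qquad\square
$$

For each label, let

$$
h_a=\min\{n,L^3n_a\},\qquad H_a=\{1,\dots,h_a\}.
$$

Note that $H_1=V$, because $n_1\ge n/L$. The algorithm is as follows.

1. Solve (SDP), and choose $s$ uniformly from $\{0,\dots,t-1\}$.
2. Repeat $s$ times: choose a uniform label $a$ and a uniform node $j\in H_a$, sample $x_j$ from its current marginal, and condition on the outcome.
3. Round the resulting local solution to $\hat x$ as in Sect. 3.
4. For each $a$, release all nodes with label $a$ that lie outside $H_a$. Let $N_a$ be the number of nodes that still have label $a$. If $N_a>n_a$, also release the $N_a-n_a$ of them that carry the least crossing weight in $\hat x$.
5. Put the released nodes into the vacant places arbitrarily, and call the result $\tilde x$.

Step 2 is the conditioning method of [5, 13], applied to all the sets $H_a$ at once. Steps 4 and 5 are a form of the Frieze–Jerrum swapping procedure [7].

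**Lemma 6.** *For each label $a$, $\ \mathrm{Ex}[(N_a-n_a)^+]\le n_a/L^3$.*

*Proof.* Consider the potential

$$
\Psi=\sum_a\frac1{h_a}\sum_{i\in H_a}\|p_i\|^2\in[0,k].
$$

Conditioning on $x_j$ increases the expectation of $\|p_i\|^2$ by

$$
\sum_b\mathrm{Var}\big(\widetilde{\Pr}[x_i=b\mid x_j]\big)\ge4\sum_b(\Sigma^b_{ij})^2 .
$$

The inequality is Cauchy–Schwarz, since $\mathbf 1[x_j=b]$ has variance at most $1/4$. One round of Step 2 thus raises $\Psi$, in expectation, by at least

$$
\frac4k\sum_a\frac1{h_a^2}\sum_{i,j\in H_a}\sum_b(\Sigma^b_{ij})^2 .
$$

The total increase over $t$ rounds is at most $k$. Averaging over $s$ and applying Cauchy–Schwarz again, we find that the local solution used in Step 3 satisfies, for every $a$,

$$
\mathrm{Ex}\Big[\frac1{h_a^2}\sum_{i,j\in H_a}\sum_b|\Sigma^b_{ij}|\Big]\le\frac{k^{3/2}}{2\sqrt t}. \tag{14}
$$

Now fix this local solution. We claim that

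$$
\mathrm{Cov}\big(\mathbf 1[\hat x_i=a],\mathbf 1[\hat x_j=a]\big)\le2\sum_b|\Sigma^b_{ij}| .
$$

For $i=j$, the left side equals $\Sigma^a_{ii}$. For $i\ne j$, replace the two acceptance bits of each label $b$ by independent bits with the same marginals. This changes their joint law by $2|c_b|\le2|\Sigma^b_{ij}|$ in total variation. After all replacements, $\hat x_i$ and $\hat x_j$ are independent, because (4) holds for every order. This proves the claim.

Conditioning preserves $\sum_ip_i(a)=n_a$, so the conditional mean of $N_a$ is at most $n_a$. Hence $\mathrm{Ex}[(N_a-n_a)^+]$ is at most the square root of the expected conditional variance of $N_a$. By (14),

$$
\mathrm{Ex}[(N_a-n_a)^+]\le h_a\,k^{3/4}\,t^{-1/4}\le L^3n_a\cdot L^{3/4}\cdot L^{-27/4}=\frac{n_a}{L^3}.\qquad\square
$$

We can now add up the losses. Conditioning preserves the objective value in expectation. Lemmas 4 and 5 therefore give

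$$
\mathrm{Ex}[w(\hat x)]\ge\tfrac34\,w^{SD}\ge\Big(\frac34-\frac6L\Big)w^* .
$$

An edge cut by $\hat x$ remains cut unless one of its ends is released. There are two kinds of released nodes.

First, a node outside $H_a$ can receive label $a$ only if $a\ne1$ and $h_a<h$. In that case $h_a=L^3n_a$, and each such node has degree at most $D_h/h_a$. Their expected number is at most $n_a$, so their expected total degree is at most $D_h/L^3$.

Second, every edge cut by $\hat x$ meets $H$, so $w(\hat x)\le D_h$. Releasing the $(N_a-n_a)^+$ lightest remaining nodes of label $a$ thus costs at most $D_h(N_a-n_a)^+/n_a$. By Lemma 6, this is at most $D_h/L^3$ in expectation.

Summing over the $k\le L$ labels and using Lemma 5, the expected loss in Steps 4 and 5 is at most $2D_h/L^2\le16w^*/L$. Hence

$$
\mathrm{Ex}[w(\tilde x)]\ge\Big(\frac34-\frac{22}L\Big)w^* .
$$

The initial bundling lowers this ratio by at most $1/L$. The program (SDP) has size $n^{O(t)}$, and the other steps take polynomial time. We have proved our main result.

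**Theorem 1.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm with the following property. Given a graph with non-negative edge weights, any number $k$, and any positive integers $n_1,\dots,n_k$ with sum $n$, it returns a partition with exactly these block sizes whose expected crossing weight is at least $(3/4-\varepsilon)\,w^*$.*

## 6. Final remarks

The parameter $\theta$ has a different job here than in [14]. There it reduces the imbalance of the rounded cut. Here balance comes from conditioning, and $\theta<1$ supplies the factor $7/8$ in Lemma 1. That factor is what lets a positively correlated label pay for itself in (13).

There is a limit on the possible ratio. Taking three disjoint copies of a graph, and shifting the labels cyclically from copy to copy, reduces Max-3-Cut to (MC). Heilman [8] shows that Max-3-Cut is hard to approximate beyond $.8361$ under the Unique Games Conjecture, a proof of which has been announced in [11]. Subject to these results, the approximation threshold of (MC) lies between $.75$ and $.8361$. We do not determine it.

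A sharper analysis of our rounding could close only part of this gap. For three uniform marginals with $\lambda=1$, formula (8) evaluates numerically to about $.79$. The main loss comes from the private coins, which ignore the Gaussian vectors.

Finally, the depth $t=O(\varepsilon^{-27})$ makes the algorithm impractical. The rounding itself needs only a local solution, and the higher levels of (SDP) serve only to meet the sizes. It would be interesting to know whether one compact semidefinite program, as in [7, 14], can beat $1/2$ for arbitrary $k$ and arbitrary sizes.
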